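\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{{\it Remark}}[section]
\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}

\begin{document}

\title{Discrete Calculus of Variations for the Harmonic Oscillator.
A Short Proof of the Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryckelynck and Smoch discretized the harmonic oscillator with a symmetric scale
derivative depending on a real parameter $r$. Their main theorem says that, in the
absence of resonance, the pseudo-periodic discrete solution tends uniformly to the
classical one for all Dirichlet data exactly when $r=\pm\frac12$. We derive it from two
trigonometric formulas. Necessity follows by passing to the limit in a three-point
relation, so that the limit of the discrete solutions, which may fail to exist, is never
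computed. The proof needs weaker hypotheses, and it shows that pointwise convergence for a
single nonzero datum already forces $r=\pm\frac12$.
\end{abstract}

\section{Introduction}

The variational calculus of Cresson \cite{Cre} and of Ryckelynck and Smoch \cite{RS1}
handles paths $\mathbf{x}:[a,b]\to\mathbb{C}^d$ that need not have a velocity. A
combination of shifted values takes the place of $\dot{\mathbf{x}}$ in the lagrangian
$\mathcal{L}$, and the symmetric choice is
\begin{equation}
\Box_\varepsilon\mathbf{x}(t)=\Box_\varepsilon^{[r,r]}\mathbf{x}(t)
=\frac{r}{\varepsilon}\bigl(\mathbf{x}(t+\varepsilon)-\mathbf{x}(t-\varepsilon)\bigr),
\qquad t\in[a,b],
\label{box}
\end{equation}
where a term is dropped when its argument leaves $[a,b]$. The classical Euler-Lagrange
equations (C.E.L.) then have the discrete counterpart (D.E.L.)
\begin{equation}
\nabla_{\mathbf{x}}\mathcal{L}+\Box_{-\varepsilon}\nabla_{\dot{\mathbf{x}}}\mathcal{L}=0 .
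\label{del}
\end{equation}
The operator $\Box_{-\varepsilon}$ has the coefficients of $\Box_\varepsilon$ and the
opposite shifts, so here it equals $-\Box_\varepsilon$.

For a harmonic oscillator with given Dirichlet data, let $\mathbf{z}$ be the solution of
C.E.L. and $\mathbf{y}_\varepsilon$ the pseudo-periodic solution of D.E.L. The main
result of \cite{RS2}, its Theorem 6.3, states under two non-resonance conditions that
$\mathbf{y}_\varepsilon$ is well-defined, and that it tends uniformly to $\mathbf{z}$ for
all data if and only if $r=\pm\frac12$. The proof in \cite{RS2}, the only one we know of,
computes $\lim\mathbf{y}_\varepsilon$ for every $r$ and then compares it with
$\mathbf{z}$. This takes a lemma on matrix-valued Taylor series, several pairs of
auxiliary amplitudes, a splitting of the error into four terms, and estimates of matrix
cotangents and cosecants.

Our proof uses none of these steps. In each eigendirection, $\mathbf{y}_\varepsilon$ is an
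exact harmonic oscillation with a modified frequency. Hence one interpolation formula
gives both $\mathbf{y}_\varepsilon$ and $\mathbf{z}$, and sufficiency can be read off. An
oscillation of frequency $\lambda$ also satisfies $x(t+h)+x(t-h)=2\cos(\lambda h)x(t)$
whatever its amplitude. This relation survives pointwise limits, which gives necessity. It
also settles a case that the argument of \cite{RS2} misses, in which
$\mathbf{y}_\varepsilon$ is unbounded.

The ingredients are classical. The three-point relation is the exact discretization of the
oscillator, see Potts \cite{Pot}, Cie\'sli\'nski and Ratkiewicz \cite{CR} and
Cie\'sli\'nski \cite{Cie}. The modified frequency occurs in \cite{CR}, and in matrix form
in \cite{RS2}, from which we also take the recurrence and its end conditions. For the
standard three-point scheme, the closed form of the Dirichlet solution is used by Gander,
Zhang and Zhou \cite[Section 3]{GZZ} in their error analysis, and our sufficiency argument
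is the same device with the end conditions of \cite{RS2}. The principle that convergence
forces consistency is familiar from Dahlquist's theory of multistep methods \cite{Dah}.
What we add is the short route from these ingredients to the whole theorem, and in
particular the proof of necessity. No result of these papers is used without proof.

Section 2 fixes the hypotheses and the meaning of $\mathbf{y}_\varepsilon$. We solve
C.E.L. and D.E.L. in Section 3 and prove the theorem in Section 4. Two examples are given
in Section 5.

\section{Preliminaries}

We fix $r\in\mathbb{R}^\star$, an interval $[a,b]$ of length $T>0$, and the lagrangian
\[
\mathcal{L}(\mathbf{x},\mathbf{y})
=\tfrac12\tra{\mathbf{y}}P\mathbf{y}+\tfrac12\tra{\mathbf{x}}Q\mathbf{x}.
\]
The matrices $P,Q$ are real, constant, symmetric and nonsingular, and
$-P^{-1}Q=\Omega^2$ with $\Omega\in\mathbb{R}^{d\times d}$ diagonalizable over
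$\mathbb{R}$. The spectrum $Sp(\Omega)$ thus consists of nonzero real numbers. The delay
is always $\varepsilon=T/M$ with $M$ even, and we call it \emph{admissible} if $M\geq6$
and $\varepsilon|\omega|<2|r|$ for all $\omega\in Sp(\Omega)$. This leaves out finitely
many $M$; the construction in \cite{RS2} likewise requires $\varepsilon$ to be small.

Given $\mathbf{d}_a,\mathbf{d}_b\in\mathbb{C}^d$, the classical problem is
\begin{equation}
\ddot{\mathbf{z}}+\Omega^2\mathbf{z}=0,\qquad
\mathbf{z}(a)=\mathbf{d}_a,\quad\mathbf{z}(b)=\mathbf{d}_b .
\label{cel}
\end{equation}
Equation (\ref{del}) reads $\Box_\varepsilon^2\mathbf{x}+\Omega^2\mathbf{x}=0$. By
(\ref{box}), away from the endpoints this is
\begin{equation}
\mathbf{x}(t+2\varepsilon)+\mathbf{x}(t-2\varepsilon)
=\Bigl(2I_d-\frac{\varepsilon^2}{r^2}\Omega^2\Bigr)\mathbf{x}(t),
\qquad t\in[a+2\varepsilon,b-2\varepsilon].
\label{inner}
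\end{equation}
At $t=a$ and $t=b$, once the Dirichlet data are inserted, it becomes
\begin{equation}
\mathbf{x}(a+2\varepsilon)=\Bigl(I_d-\frac{\varepsilon^2}{r^2}\Omega^2\Bigr)\mathbf{d}_a,
\qquad
\mathbf{x}(b-2\varepsilon)=\Bigl(I_d-\frac{\varepsilon^2}{r^2}\Omega^2\Bigr)\mathbf{d}_b .
\label{ends}
\end{equation}

The \emph{pseudo-periodic solution} $\mathbf{y}_\varepsilon$ is a finite sum
$\sum_\lambda e^{i\lambda t}\mathbf{c}_\lambda$, with real frequencies
$|\lambda|\leq\pi/(2\varepsilon)$, which satisfies (\ref{inner}) and (\ref{ends}). It is
\emph{well-defined} if there is exactly one such function. The bound on $\lambda$ selects
the principal phases. Some such choice is necessary, since multiplication by
$e^{i\pi(t-a)/\varepsilon}$ preserves (\ref{inner}) and (\ref{ends}). This is the function
built in the proof of \cite[Theorem 6.3]{RS2}, where it is written
$e^{in\Theta}\mathbf{g}_1+e^{-in\Theta}\mathbf{g}_2$ with $t=a+2n\varepsilon$. The other
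natural way to impose the data is treated in Remark \ref{variant}.

The non-resonance conditions of \cite{RS2} are
\begin{equation}
T\omega\notin\pi\mathbb{Q}
\quad\mbox{and}\quad
1-\frac{T^2\omega^2}{2r^2n^2}\notin\cos(\pi\mathbb{Q}),
\qquad\mbox{for all }\omega\in Sp(\Omega),\ n\in\mathbb{N}^\star .
\label{nonres}
\end{equation}
The statement in \cite{RS2} writes the eigenvalues of $\Omega$ as points $\exp(i\omega)$
of the unit circle, whereas in its proof the $\omega$ are the real eigenvalues themselves.
We follow the proof, and put no restriction on their moduli.

\section{Pseudo-periodic solutions of C.E.L. and D.E.L.}

In a basis of eigenvectors of $\Omega$, equations (\ref{cel})--(\ref{ends}) split into $d$
scalar problems. So in this section $d=1$ and $\Omega=\omega$. Only $\omega^2$ occurs in
the equations, and we may take $\omega>0$.

\subsection{Solving C.E.L.}

For $\lambda>0$, let $E_\lambda$ be the two-dimensional space spanned by $e^{i\lambda t}$
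and $e^{-i\lambda t}$.

\begin{lemma}
Every $x\in E_\lambda$ satisfies
\begin{equation}
x(t+h)+x(t-h)=2\cos(\lambda h)\,x(t),\qquad t,h\in\mathbb{R}.
\label{three}
\end{equation}
If $\sin(\lambda(\beta-\alpha))\neq0$, exactly one $x\in E_\lambda$ takes given values
$u,v$ at $\alpha,\beta$, namely
\begin{equation}
x(t)=\frac{u\sin(\lambda(\beta-t))+v\sin(\lambda(t-\alpha))}{\sin(\lambda(\beta-\alpha))}.
\label{interp}
\end{equation}
\label{lem}
\end{lemma}

\begin{proof}
Relation (\ref{three}) holds for $e^{\pm i\lambda t}$. The function (\ref{interp}) lies in
$E_\lambda$ and takes the required values. So the linear map
$x\mapsto(x(\alpha),x(\beta))$ from $E_\lambda$ to $\mathbb{C}^2$ is onto, hence
bijective.
\end{proof}

The solutions of $\ddot z+\omega^2z=0$ form the space $E_\omega$. Therefore, if
$\sin(\omega T)\neq0$, problem (\ref{cel}) has the unique solution
\begin{equation}
z(t)=\frac{d_a\sin(\omega(b-t))+d_b\sin(\omega(t-a))}{\sin(\omega T)}.
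\label{z}
\end{equation}

\subsection{Solving D.E.L.}

For admissible $\varepsilon$, we set
\begin{equation}
\mu=\frac{\omega}{2|r|},\qquad
\nu=\frac{\arcsin(\varepsilon\mu)}{\varepsilon}=\mu+O(\varepsilon^2).
\label{nu}
\end{equation}

\begin{proposition}
The function $y_\varepsilon$ is well-defined for all small enough admissible
$\varepsilon$, and for every admissible $\varepsilon$ if (\ref{nonres}) holds. For these
$\varepsilon$, it lies in $E_\nu$ and
\begin{equation}
y_\varepsilon(t)=(1-4\varepsilon^2\mu^2)\,
\frac{d_a\sin(\nu(b-2\varepsilon-t))+d_b\sin(\nu(t-a-2\varepsilon))}
{\sin(\nu(T-4\varepsilon))}.
\label{y}
\end{equation}
\label{prop}
\end{proposition}

\begin{proof}
The coefficient in (\ref{inner}) is $2-4\varepsilon^2\mu^2=2\cos(2\varepsilon\nu)$.
Distinct exponentials are linearly independent on an interval, so
$\sum c_\lambda e^{i\lambda t}$ satisfies (\ref{inner}) if and only if
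$\cos(2\varepsilon\lambda)=\cos(2\varepsilon\nu)$ whenever $c_\lambda\neq0$. Since
$2\varepsilon|\lambda|$ and $2\varepsilon\nu$ lie in $[0,\pi]$, this means that the sum
belongs to $E_\nu$. By Lemma \ref{lem}, conditions (\ref{ends}) then single out
(\ref{y}), provided that $\nu(T-4\varepsilon)\notin\pi\mathbb{Z}$.

Under (\ref{nonres}), the choice $n=M$ gives $\varepsilon\nu\notin\pi\mathbb{Q}$, so that
$\nu(T-4\varepsilon)=(M-4)\varepsilon\nu\notin\pi\mathbb{Z}$. In general,
$\nu(T-4\varepsilon)=\mu T-4\mu\varepsilon+O(\varepsilon^2)$ tends to $\mu T$ and differs
from it for small $\varepsilon$, so it eventually avoids $\pi\mathbb{Z}$.
\end{proof}

\section{Convergence of solutions}

Condition (\ref{nonres}) implies the hypothesis of the next theorem. So its first
assertion and the equivalence of (a) and (b) contain \cite[Theorem 6.3]{RS2}.

\begin{theorem}
Let $r$ and $\mathcal{L}$ be as in Section 2, with $\sin(\omega T)\neq0$ for all
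$\omega\in Sp(\Omega)$. Then $\mathbf{z}$ is well-defined, and so is
$\mathbf{y}_\varepsilon$ for all small enough admissible $\varepsilon$ (for every
admissible $\varepsilon$ under (\ref{nonres})). As $\varepsilon\to0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] $r=\pm\frac12$.
\item[(b)] For all $\mathbf{d}_a,\mathbf{d}_b\in\mathbb{C}^d$, we have
$\mathbf{y}_\varepsilon\to\mathbf{z}$ uniformly on $[a,b]$.
\item[(c)] For some $(\mathbf{d}_a,\mathbf{d}_b)\neq(0,0)$, we have
$\mathbf{y}_\varepsilon\to\mathbf{z}$ pointwise on $]a,b[$.
\end{enumerate}
When they hold, $\sup_{[a,b]}\|\mathbf{y}_\varepsilon-\mathbf{z}\|=O(\varepsilon)$.
\label{main}
\end{theorem}

\begin{proof}
We work coordinate by coordinate in a fixed basis of eigenvectors of $\Omega$. Section 3
gives the first assertion, and (b) obviously implies (c).

(a)$\Rightarrow$(b). Here $\mu=\omega$, so $\nu=\omega+O(\varepsilon^2)$. The arguments of
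the three sines in (\ref{y}) therefore differ from those in (\ref{z}) by $O(\varepsilon)$,
uniformly on $[a,b]$. The sine is Lipschitz and $\sin(\omega T)\neq0$, hence
$y_\varepsilon-z=O(\varepsilon)$ uniformly on $[a,b]$.

(c)$\Rightarrow$(a). Take a coordinate in which $(d_a,d_b)\neq(0,0)$. By continuity,
$z(t)\neq0$ for some $t\in\,]a,b[$. Fix $h>0$ so small that $t\pm h\in\,]a,b[$ and that
$\mu h$ and $\omega h$ are less than $\pi$. Since $y_\varepsilon\in E_\nu$, relation
(\ref{three}) gives
\[
y_\varepsilon(t+h)+y_\varepsilon(t-h)=2\cos(\nu h)\,y_\varepsilon(t).
\]
Letting $\varepsilon\to0$, and then applying (\ref{three}) to $z\in E_\omega$, we obtain
\[
2\cos(\mu h)\,z(t)=z(t+h)+z(t-h)=2\cos(\omega h)\,z(t).
\]
The cosine is one-to-one on $[0,\pi]$, so $\mu=\omega$, that is $|r|=\frac12$.
\end{proof}

The two remarks below are not needed for the proof. They show that the criterion does not
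depend on the conventions used to define $\mathbf{y}_\varepsilon$. We keep the scalar
notation and call \emph{nodes} the points $a+2n\varepsilon$, $0\leq n\leq M/2$.

\begin{remark}\rm
The function (\ref{y}) need not take the values $d_a,d_b$ at $a,b$. In fact, the Dirichlet
conditions cannot be imposed together with D.E.L. at all the nodes. The equations at the
nodes other than $b$ give
$x(a+2n\varepsilon)=d_a\cos((2n+1)\varepsilon\nu)/\cos(\varepsilon\nu)$ by induction. The
equation at $b$ then becomes $d_a\sin((M+2)\varepsilon\nu)=0$, which forces $d_a=d_b=0$
under (\ref{nonres}).

One may prefer to replace (\ref{ends}) with $x(a)=d_a$ and $x(b)=d_b$, which corresponds
to the amplitudes $\tilde{\mathbf{g}}_1,\tilde{\mathbf{g}}_2$ of \cite{RS2}. The discrete
solution is then (\ref{z}) with $\nu$ in place of $\omega$, provided that
$\nu T\notin\pi\mathbb{Z}$. This holds under (\ref{nonres}) because
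$\nu T=M\varepsilon\nu$, and always for small $\varepsilon$ because $\nu\to\mu$ and
$\nu>\mu$. Theorem \ref{main} and its proof apply unchanged, and the error is now
$O(\varepsilon^2)$.
\label{variant}
\end{remark}

\begin{remark}\rm
Any solution $x$ of (\ref{inner}) and (\ref{ends}), pseudo-periodic or not, agrees with
(\ref{y}) at the nodes. Indeed, $\sin(2\varepsilon\nu)\neq0$, so some element of $E_\nu$
agrees with $x$ at two consecutive nodes. By (\ref{inner}) it agrees with $x$ at all the
nodes, and by (\ref{ends}) it is $y_\varepsilon$. Moreover, in the proof of
(c)$\Rightarrow$(a) we may replace $t-h,t,t+h$ with equally spaced nodes tending to these
points. So if $r\neq\pm\frac12$ and $z\neq0$, no interpolation of the nodal values tends
uniformly to $z$.
\end{remark}

\section{Examples}

In both examples we take $d=1$, $[a,b]=[0,1]$, $P=1$, $Q=-1$, $d_a=0$ and $d_b=1$, so that
$\omega=1$ and $z(t)=\sin t/\sin1$.

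For $r=\frac12$, formula (\ref{y}) gives
$y_\varepsilon(0)-z(0)\sim-2\varepsilon/\sin1$. The rate in Theorem \ref{main} is
therefore sharp.

Now let $r=1/(2\pi)$, so that $\mu=\pi$. Conditions (\ref{nonres}) hold, because $\pi$ and
$1-2\pi^2/n^2$ are transcendental while $\cos(\pi\mathbb{Q})$ consists of algebraic
numbers. (For small $n$ the second quantity in (\ref{nonres}) lies below $-1$, as it does
in the non-resonant experiment of \cite[Section 7]{RS2}.) Since
$\nu(1-4\varepsilon)=\pi-4\pi\varepsilon+O(\varepsilon^2)$, formula (\ref{y}) yields
\[
y_\varepsilon(t)\sim\frac{\sin(\pi t)}{4\pi\varepsilon},\qquad 0<t<1 .
\]
Thus (\ref{nonres}) ensures neither that $\sin(T\Omega/(2r))$ is invertible nor that
$\mathbf{y}_\varepsilon$ has a limit. The proof of necessity in \cite{RS2} uses both
properties, and the proof above uses neither.

We end with a question. For non-symmetric or longer scale derivatives, D.E.L. has in
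general further frequencies of order $1/\varepsilon$, and $\mathbf{y}_\varepsilon$ is no
longer a single oscillation in each eigendirection. For consistent operators and generic
lagrangians, the bounded frequencies tend to the classical ones \cite[Theorem 4.2]{RS3}.
Which end conditions make the other modes negligible? The present argument does not
decide this.

\end{document}
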